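# OPTIMAL RADIUS SEARCH FOR CONSTRAINED $k$-CENTER CLUSTERING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many algorithms for constrained $k$-center need a guess of the optimal radius. The recent multi-scaling method makes guessing independent of the aspect ratio. For $n$ points in $\mathbb R^d$, it builds $O(n\log(nd)/\epsilon^2)$ candidate radii in time $O(nd\log^2 n/\epsilon^2)$. We reduce the list to its optimal size $\Theta(m/\epsilon)$, where $m=k+z$ and $z$ is the number of outliers. The list can be searched in expected time $O(nd+n\log m)$ with $\log_2(m/\epsilon)+O(1)$ calls to the clustering algorithm, which is optimal for black-box reductions up to an additive constant. For group fairness, uniform capacities and similar constraints, a simple feasibility test lowers the count to $\log_2\log_2 m+\log_2(1/\epsilon)+O(1)$, again with a matching lower bound. For $k$-center with outliers, we remove the factor-2 loss of the earlier data reduction, and when $m\le n^{1-\Omega(1)}$ we need only $\log_2(1/\epsilon)+O(1)$ calls after near-linear preprocessing.

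## 1 INTRODUCTION

The $k$-center problem asks for $k$ centers that minimize the largest distance from a point to its center. Farthest-first traversal gives a 2-approximation (Gonzalez, 1985). Applications often add requirements such as outlier removal, fairness or bounds on cluster sizes. Algorithms for these variants typically take a radius $r$ as input and succeed whenever $r$ is at least the optimal radius $L^*$.

Finding a suitable $r$ has a cost. A search between the extreme pairwise distances depends on their ratio $\Delta$, which is unbounded. Listing all distances takes quadratic time. The multi-scaling paper (Anonymous), cited below as [MS], avoids both problems. Its main result (Corollaries 1 and 2) extracts $O(n\log(nd)/\epsilon^2)$ candidates from a tree embedding. Its Theorem 1 shortens the search for $k$-center with outliers, but doubles the approximation ratio.

A shorter list is known at a higher preprocessing cost. For individually fair $k$-center, Ebbens et al. (2025) obtain $O(k^2/\epsilon)$ candidates from Gonzalez's centers, using $O(nk)$ distance evaluations. These results leave three questions. How short can the list be? Can it be searched in about the time needed to read the input? When can the number of calls be independent of $n$, $k$ and $\Delta$ altogether?

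### 1.1 OUR CONTRIBUTION

Let $\mathcal A$ be any radius-guessing algorithm with ratio $\rho$. All our reductions achieve ratio $(1+\epsilon)\rho$ and keep the constraint violation bound of $\mathcal A$. Table 1 compares them with earlier work.

| Problem | Ratio | Candidates | Time outside $\mathcal A$ | Calls to $\mathcal A$ | Ref |
|---|---|---|---|---|---|
| General | $\rho+\epsilon$ | $O(n\log(nd)/\epsilon^2)$ | $O(nd\log^2n/\epsilon^2)$ | $O(\log(n\log d)/\epsilon)$ | [MS] |
| Individually fair | $\rho+\epsilon$ | $O(k^2/\epsilon)$ | $O(ndk+k^2/\epsilon)$ | $O(\log(k/\epsilon))$ | Ebbens et al. |
| General | $\rho+\epsilon$ | $O(m/\epsilon)$ | $O(nd+n\log m)$ | $\log(m/\epsilon)+O(1)$ | Theorem 1 |
| Partition constraints with an $O(n)$-time test | $\rho+\epsilon$ | | $O(nd+n\log m)$ | $\log\log m+\log\frac1\epsilon+O(1)$ | Theorem 2 |
| Outliers | $2\rho+\epsilon$ | | $\tilde O(nd/\epsilon^2)$ | $O(\log(kd\log n)/\epsilon)$ | [MS] |
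| Outliers | $\rho+\epsilon$ | | $\tilde O(nd)$ | $\log\log\log n+\log\frac1\epsilon+O(1)$ | Theorem 3 |
| Outliers, $m\le n^{1-\Omega(1)}$ | $\rho+\epsilon$ | | $\tilde O(nd)$ | $\log\frac1\epsilon+O(1)$ | Theorem 3 |

Table 1: Reductions for constant $\rho$. Logarithms are base 2, and our times are expected. The bounds of [MS] are quoted as stated; binary search on its general list in fact takes $\log(n\log(nd)/\epsilon^2)+O(1)$ calls.

- **An optimal general reduction.** Theorem 1 uses the same structural property as [MS]. Its list size and call count do not depend on $n$ or $d$, and its output is always correct. The preprocessing is linear in the input size when $d\ge\log m$.
- **Fewer calls for specific problems.** Theorem 2 reduces the dependence on $m$ exponentially for many partition constraints. Theorem 3 removes it for outliers, in the range shown in the table.
- **Matching lower bounds.** Theorem 4 shows that the call counts of Theorems 1 and 2 are tight in their oracle models.

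The main idea is a dichotomy. A crude embedding locates all relevant distances within windows of $O(\log m)$ binary scales each. A window that involves many points can afford to list all its scales. A window that involves few points can afford to compute all their distances, and we do so only when the search visits it.

Appendix A.1 discusses earlier work and credits the tools we use. The proofs follow it. Appendix B gives deterministic and metric versions.

## 2 PRELIMINARIES

Let $P\subset\mathbb R^d$ be a multiset of $n\ge4$ points, and let $\delta$ denote Euclidean distance. A *solution* discards at most $z$ points and assigns the rest to at most $k$ centers, where $k+z\le n$. Its cost is the largest assigned distance. A constraint specifies which solutions are feasible. We assume that an optimal feasible solution exists and call its cost $L^*$.

Put $m=\max\{k+z,4\}$ and let $0<\epsilon\le1$. We use the real RAM with uniform and Gaussian samples; Theorem 3 also uses the floor function. The notation $\tilde O$ hides powers of $\log n$.

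**Definition 1.** A *radius-guessing algorithm* with ratio $\rho\ge1$ takes $r\ge0$ and either fails or returns an acceptable solution of cost at most $\rho r$. It must succeed when $r\ge L^*$. *Acceptable* means feasible up to the violation that the algorithm is allowed.

Success need not be monotone below $L^*$. If the algorithm is randomized, its error probabilities add over the calls.

**Definition 2.** An instance is *anchored* if $L^*=0$ or some $p,q\in P$ satisfy $L^*/2\le\delta(p,q)\le2L^*$.

This is the property from which [MS] derives its general result. Some such condition is necessary: if centers are confined to a remote region, $P$ says nothing about $L^*$.

**Definition 3.** A *partition constraint* leaves the centers free and depends only on which points are discarded and which share a cluster.

**Lemma 1.** *Every instance whose centers must lie in $P$ is anchored. With free centers, so is every instance with a partition constraint, individual fairness or proportional fairness.*

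Outliers and $(\alpha,\beta)$-fairness are partition constraints, so Lemma 1 covers all four problems of [MS].

Let $\theta(X)$ be the largest $t$ such that $X$ has $m+1$ points at pairwise distance at least $t$, with $\theta(X)=0$ if $|X|\le m$. The optimal clusters and outliers cover $P$ by at most $m$ balls of radius $L^*$. Hence
$$\theta(X)\le\theta(P)\le2L^*\qquad\text{for all }X\subseteq P.\tag{1}$$

## 3 RADIUS SEARCH METHODS FOR CONSTRAINED $k$-CENTER

### 3.1 THE SCALE-WINDOW TECHNIQUE

We start with a projection whose distortion can be verified and does not depend on $d$.

**Lemma 2.** *Given $s\ge2$ points, one can find in expected time $O(sd+s\log s)$ a vector $u$ with $\|u\|\le1$ such that every pair satisfies $\delta(p,q)\le16s^6|\langle u,p-q\rangle|$.*

A *$\Lambda$-chain* is a sequence of points $q_0,\dots,q_h$ with positive *gaps* $g_1,\dots,g_h$ such that
$$\max_{i<l\le j}g_l\ \le\ \delta(q_i,q_j)\ \le\ \Lambda\sum_{i<l\le j}g_l\qquad\text{for all }i<j.\tag{2}$$
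The *endpoints* of $g_l$ are $q_{l-1}$ and $q_l$. Sorting distinct points along the vector of Lemma 2 gives a chain. The next lemma summarizes $P$ by a short chain, with an error polynomial in $m$ and independent of $n$.

**Lemma 3.** *Let $\Lambda=16(12m^2)^6$ and $K=26m^2\Lambda$. In expected time $O(nd+n\log m)$ one can find a $\Lambda$-chain $Q\subseteq P$ with at most $m$ gaps and a map $\pi:P\to Q$ such that*
$$R:=\max_{p\in P}\delta(p,\pi(p))\le K\theta(P)/2\le KL^*.$$

We use a known fact about distance scales.

**Lemma 4.** *Given $s$ points of a metric space, scan their positive distances in decreasing order. Keep the first, and then each one that is at most half the last kept value. At most $s-1$ values are kept, and every positive distance $D$ has a kept value in $[D,2D)$.*

Applying Lemma 4 to all of $Q$ would take quadratic time. The window dichotomy applies it only to sets of logarithmic size.

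**Lemma 5.** *Let $Q$ be a $\Lambda$-chain with at most $m$ gaps, and let $b=\lceil\log(8m\Lambda)\rceil$. In time $O(m\log m)$ one can set up an implicit nondecreasing array $W$ of length at most $4m$ such that every positive distance $D$ in $Q$ has an entry in $[D,3D]$. One entry can be evaluated in time $O(b^2(d+\log b))$, and all entries in time $O(mb(d+\log b))$.*

Geometric bisection turns a rough estimate into an accurate one.

**Lemma 6.** *Suppose we know $G\ge2$, a value $U\le GL^*$, and an acceptable solution of cost at most $\rho U$. Then $\lceil\log\log G+\log(1/\epsilon)\rceil$ calls to $\mathcal A$ yield a value $r\le(1+\epsilon)L^*$ and an acceptable solution of cost at most $\rho r$.*

---
**Algorithm 1** Window-Search$(P,m,\epsilon,\mathcal A)$

1. Compute $Q$ and $R$ by Lemma 3, and set up $W$ by Lemma 5.
2. Define a nondecreasing array $a$ consisting of $0$, then $16R\,2^{-i}$ for $i=\lceil\log(16K)\rceil,\dots,0$, then $\max\{16R,3w\}$ for $w\in W$.
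3. Binary search $a$ with $\mathcal A$, evaluating entries only when needed. Let $U$ be the successful entry at which the search ends.
4. Apply Lemma 6 with $G=20$.

---

**Theorem 1.** *For every anchored instance and every radius-guessing algorithm $\mathcal A$ with ratio $\rho$, Algorithm 1 returns a value $r\le(1+\epsilon)L^*$ and an acceptable solution of cost at most $\rho r$. It always makes at most*
$$\log(m/\epsilon)+O(1)$$
*calls to $\mathcal A$, and its remaining work takes expected time $O(nd+n\log m)$.*

*In additional time $O(m(d+\log\log m)\log m+m/\epsilon)$, one can write down $O(m/\epsilon)$ radii that meet $[L^*,(1+\epsilon)L^*]$ simultaneously for all anchored constraints on $(P,k,z)$.*

### 3.2 PROBLEM-SPECIFIC REDUCTIONS

For a partition constraint, call a partition $\Pi$ of $P$ *admissible* if some feasible solution has each cluster inside a part of $\Pi$. This question involves no geometry. In the following cases it can be answered by counting in time $O(n)$.

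- **Outliers:** the $k$ largest parts contain at least $n-z$ points.
- **$(\alpha,\beta)$-fairness, or a uniform lower bound on cluster sizes:** there are at most $k$ parts, and each satisfies the constraint. This is necessary because a union of valid clusters is valid.
- **Uniform capacity $c$:** $\sum_{X\in\Pi}\lceil|X|/c\rceil\le k$.

These tests can replace $\mathcal A$ for most of the search.

**Theorem 2.** *For a partition constraint, an acceptable solution of cost at most $(1+\epsilon)\rho L^*$ can be found with $O(\log m)$ admissibility tests, $\log\log m+\log(1/\epsilon)+O(1)$ calls to $\mathcal A$, and expected additional time $O(nd+n\log m)$.*

For $k$-center with outliers we can estimate the radius more accurately. Suppose that acceptable solutions have at most $k$ centers and discard at most $\nu z$ points, where $\nu\ge1$. Define
$$\kappa=\min\Big\{k+z,\ \frac{k}{\min\{1,\nu-1\}}\Big\},$$
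with $\kappa=k+z$ when $\nu=1$.

**Lemma 7.** *For $1/\log n\le\sigma\le1/2$, there is a radius-guessing algorithm for this problem with ratio $O(\sigma^{-5})$, running time $\tilde O(nd+d\kappa n^\sigma)$ and error probability $O(n^{-2})$. Its centers lie in $P$.*

This algorithm supplies the starting point for Lemma 6. Its large ratio affects only the number of calls, and only through a double logarithm.

**Theorem 3.** *Let $\mathcal A$ be a radius-guessing algorithm for $k$-center with outliers that has ratio $\rho$ and discards at most $\nu z$ points. Let $1/\log n\le\sigma\le1/2$. With probability $1-O(1/n)$, one can find a solution with at most $k$ centers, at most $\nu z$ outliers and cost at most $(1+\epsilon)\rho L^*$, using*
$$\log(1/\epsilon)+\log\log(1/\sigma)+O(1)$$
*calls to $\mathcal A$ and expected additional time $\tilde O(nd+d\kappa n^\sigma)$.*

Taking $\sigma=1/\log n$ gives near-linear time for all parameters. If $\kappa\le n^{1-\Omega(1)}$, a constant $\sigma$ gives near-linear time and $\log(1/\epsilon)+O(1)$ calls. For constant $\nu>1$ this requires only $k\le n^{1-\Omega(1)}$, with no restriction on $z$.

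## 4 LOWER BOUNDS

A *black-box reduction* knows $P$, $k$ and $z$ and may compute without limit, but it learns about the constraint only through its oracles. On every instance it must return an acceptable solution of cost at most $(1+\epsilon)\rho L^*$ with probability at least $2/3$. We count calls in the worst case.

**Theorem 4.** *The following hold already for $d=1$ and $\rho=1$.*

*(a) Let $k+z\ge4$. For some $P$, every list that is valid for all anchored constraints has size $\Omega(m/\epsilon)$, and every black-box reduction needs $\log(m/\epsilon)-O(1)$ calls to $\mathcal A$.*

*(b) Let $z=0$, let $k$ be sufficiently large, and let $\epsilon\ge k^{-1/2}$. Every black-box reduction for partition constraints needs $\log\log k+\log(1/\epsilon)-O(1)$ calls to $\mathcal A$, even if it may make $2^k$ admissibility tests.*

## 5 CONCLUSIONS AND DISCUSSIONS

Black-box radius search for constrained $k$-center costs $\log(m/\epsilon)\pm O(1)$ calls, and this bound is attained with $O(nd+n\log m)$ expected preprocessing. Knowledge of the constraint lowers the count further. Our results are theoretical, and we have not optimized or tested the constants. We do not know whether the time in Theorem 1 can be achieved deterministically. We also leave open whether near-linear preprocessing allows a constant number of calls for outliers when $\kappa=n^{1-o(1)}$.

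## A APPENDIX: EARLIER WORK AND MISSING PROOFS

### A.1 EXISTING ALGORITHMS AND TOOLS

**Candidate radii.** The reduction framework is that of [MS]. Both [MS] and Ebbens et al. (2025, Lemma 9) observe that $L^*$ is close either to the radius of a summary or to a distance within it. We use the same case split. That $s$ points have $O(s)$ distance scales is folklore; see, for example, Coester and Huang (2026, Lemma 2.8). Our contribution is to reach this count without computing all distances or a constant-factor summary.

**Removing the spread.** Net and prune (Har-Peled and Raichel, 2015) gives expected linear time in fixed dimension for problems that support its netting and pruning operations. Its high-dimensional version (Avarikioti et al., 2016) takes slightly subquadratic time. Draganov et al. (2024) reduce the spread for sum objectives, with a $\log\log\Delta$ term in the time. Filtser et al. (2025, Lemma 2.2) estimate the unconstrained $k$-center radius within a factor $\mathrm{poly}(n)$ in time $O(nd+n\,\mathrm{polylog}\,n)$. Random projection to a line is a standard source of such estimates. The sample-and-collect step of Lemma 3 follows Clarkson (1995).

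**Outliers.** Filtser et al. (2025) obtain a near-linear constant approximation without outliers for $k\le n^{1-\Omega(1)}$ by hashing points to few buckets. Lemma 7 extends this approach to outliers. It uses the hash family of Datar et al. (2004), a bucket count in the spirit of Panigrahy (2006), the graph construction of Har-Peled et al. (2013), the exponential shifts of Miller et al. (2013), and the greedy rule of Charikar et al. (2001). We prove the properties we need.

### A.2 MISSING PROOFS FOR THE SCALE-WINDOW TECHNIQUE

**Proof of Lemma 1.** If centers lie in $P$, then $L^*$ is zero or a pairwise distance.

Otherwise take an optimal solution, with nearest-center assignment in the two fairness cases. Project each center onto the convex hull of its cluster. No assigned distance increases, and a partition constraint is unaffected. Individual and proportional fairness are preserved because no point's distance to the center set increases. So the new solution is also optimal.

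If $L^*>0$, choose $p$ at distance $L^*$ from its center. Since $\delta(p,\cdot)$ is convex, some $q$ in the same cluster has $\delta(p,q)\ge L^*$. The triangle inequality gives $\delta(p,q)\le2L^*$. ∎

**Proof of Lemma 2.** Draw a standard Gaussian vector $\zeta$. A standard normal variable $Z$ satisfies $\Pr[|Z|<x]\le x$ and $\Pr[|Z|>x]\le x^{-2}$. By a union bound, with probability at least $3/4$ all pairs satisfy
$$\delta(p,q)/(4s^2)\le|\langle\zeta,p-q\rangle|\le2s\,\delta(p,q).$$
Assume this holds. Sort the points along $\zeta$ as $y_1,\dots,y_s$. Let $v_l$ be the unit vector along $y_{l+1}-y_l$, or zero if these points coincide. For $i<j$ and $x=y_j-y_i\ne0$,
$$\sum_{l=i}^{j-1}\delta(y_l,y_{l+1})\le4s^2\langle\zeta,x\rangle\le8s^3\|x\|.$$
Since $\|x\|^2=\sum_{l=i}^{j-1}\delta(y_l,y_{l+1})\langle v_l,x\rangle$, some index $l_0$ has $|\langle v_{l_0},x\rangle|\ge\|x\|/(8s^3)$.

Set $u=\frac1s\sum_l\eta_lv_l$, with independent $\eta_l$ uniform in $[-1,1]$. Then $\|u\|\le1$ always. Conditioning on all coefficients except $\eta_{l_0}$ gives
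$$\Pr\big[|\langle u,x\rangle|<\|x\|/(16s^6)\big]\le1/(2s^2).$$
Thus $u$ works for all pairs with overall probability at least $1/2$.

To verify $u$, sort along it and check consecutive pairs. The triangle inequality extends the bound to all pairs. Repeat the whole procedure until the check passes. ∎

**Proof of Lemma 3.** *Step 1: reduction to a set $X$ of at most $12m^2$ points.* If $n\le12m^2$, take $X=P$. Otherwise draw a uniform subset $S$ of size $s=\lceil n/m\rceil$. Run $m$ steps of farthest-first traversal on $S$, in time $O(smd)=O(nd)$. Let $C$ be the centers and $r_S=\max_{p\in S}\delta(p,C)$. The centers and a farthest remaining point are pairwise at least $r_S$ apart, and $m$ balls of radius $r_S$ cover $S$. Hence $r_S\le\theta(S)\le2r_S$.

Apply Lemma 2 to $C$. For each $p\in P$, find the center $c(p)$ nearest to $p$ in projection. This takes time $O(nd+n\log m)$ in total. If $c'$ is a truly nearest center, the projections of $c'$ and $c(p)$ differ by at most $2\delta(p,C)$. Therefore
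$$\delta(p,c(p))\le(1+2\Lambda)\delta(p,C)\le3\Lambda\,\delta(p,C).$$
Let $V=\{p:\delta(p,c(p))>9\Lambda r_S\}$. Every $p\in V$ has $\delta(p,C)>3r_S$, so $\delta(p,S)>2r_S\ge\theta(S)$.

To bound $|V|$, consider any $T\subseteq P$ of size $s+1$. Call $p\in T$ *special* if $\delta(p,T\setminus\{p\})>\theta(T\setminus\{p\})$. Fix $m+1$ points attaining $\theta(T)$. Removing any other point leaves $\theta$ unchanged. So a special point outside these $m+1$ is farther than $\theta(T)$ from the rest of $T$. By the definition of $\theta$, at most $m$ points have that property. Hence at most $2m+1$ points are special.

Now let $T$ consist of $S$ and a uniform point outside $S$. Given $T$, the added point is uniform in $T$, so
$$\mathbb E|V|\le(n-s)\frac{2m+1}{s+1}\le3m^2.$$
Repeat until $|V|\le6m^2$, which takes at most two trials in expectation. Put $X=C\cup V$, and map each $p\notin X$ to $c(p)$. Points move by at most $9\Lambda\theta(P)$.

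*Step 2: reduction to at most $m+1$ points.* Apply Lemma 2 to $X$, sort along the vector, and merge coincident points. This gives a $\Lambda$-chain in expected time $O(nd+n\log m)$. Cut its $m$ largest gaps, or all gaps if there are fewer. Map each resulting run to its first point. These first points, with their projected differences as gaps, form the $\Lambda$-chain $Q$.

If no gap is left uncut, this step moves nothing. Otherwise let $\gamma$ be the largest uncut gap. Then $Q$ has $m+1$ points at pairwise distance at least $\gamma$, so $\gamma\le\theta(P)$. By (2), points move by at most $12m^2\Lambda\gamma$. The two steps together give $R\le13m^2\Lambda\theta(P)$, and (1) completes the proof. ∎

**Proof of Lemma 4.** The approximation property follows from the rule. For each kept value, draw one edge that realizes it. In a cycle of these edges, the longest edge would exceed the sum of the others, since the kept lengths at least halve at each step. This contradicts the triangle inequality. So the edges form a forest. ∎

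**Proof of Lemma 5.** Put $H=2^b\ge8m\Lambda$. By (2), every positive distance in $Q$ lies in $F=\bigcup_l[g_l,m\Lambda g_l]$. Cover $F$ by disjoint *windows* $[t_j,Ht_j)$, where $t_1=\min F$ and $t_{j+1}$ is the least element of $F$ that is at least $Ht_j$.

A gap $g$ is *active* in window $j$ if $t_j/H\le g<Ht_j$. Let $n_j$ count the active gaps. Since $t_j\in F$, we have $n_j\ge1$. A gap $g$ is active only when $t_j\in(g/H,gH]$, which holds for at most two windows. Hence $\sum_jn_j\le2m$. After sorting the gaps by value, one sweep finds the windows and their active gaps.

Give window $j$ exactly $2n_j$ consecutive slots of $W$. Its contents are defined as follows, in sorted order and padded by repetition.

- If $n_j\ge b$, use $2t_j,4t_j,\dots,2^bt_j$.
- If $n_j<b$, apply Lemma 4 to the at most $2n_j$ endpoints of the active gaps. Multiply each kept value by $8/7$ and clamp it to $[t_j,Ht_j]$.

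The array is nondecreasing and has length at most $4m$. Its layout is known before any contents are computed. A window of the second kind takes time $O(n_j^2(d+\log b))$ to evaluate, and one of the first kind takes time $O(b)$ apart from padding. This gives both evaluation bounds.

Let $D=\delta(q_i,q_{i'})$, with $i<i'$, lie in window $j$. If $n_j\ge b$, there is an entry in $[D,2D]$, so assume $n_j<b$. All gaps between $q_i$ and $q_{i'}$ are at most $D<Ht_j$. The largest is at least $D/(m\Lambda)\ge t_j/H$, so it is active.

Let $q'$ be the left endpoint of the first active gap between the two points, and $q''$ the right endpoint of the last. The gaps from $q_i$ to $q'$ and from $q''$ to $q_{i'}$ are all below $t_j/H$. By (2),
$$\delta(q_i,q')+\delta(q'',q_{i'})\le m\Lambda t_j/H\le D/8.$$
Thus $\delta(q',q'')\in[7D/8,9D/8]$. Its kept value, multiplied by $8/7$, lies in $[D,3D]$. Since $t_j\le D<Ht_j$, clamping keeps it in this interval. ∎

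**Proof of Lemma 6.** If $U=0$, return the given solution. Otherwise start with $x=U/G$ and $y=U$. We maintain $x\le L^*$ and an acceptable solution of cost at most $\rho y$. Call $\mathcal A(\sqrt{xy})$. Replace $y$ by this radius on success, and $x$ on failure. Both invariants persist, and $\log(y/x)$ halves. After the stated number of calls, $\log(y/x)\le\epsilon\le\log(1+\epsilon)$. Return $r=y$. ∎

**Proof of Theorem 1.** The array $a$ has length at most $4m+O(\log K)=O(m)$. We first show that it has an entry in $[L^*,20L^*]$.

If $L^*=0$, the first entry works. If $0<L^*\le16R$, then $L^*\ge R/K$ by Lemma 3, so the geometric part has an entry in $[L^*,2L^*]$. If $L^*>16R$, take $p,q$ from Definition 2. The distance $D=\delta(\pi(p),\pi(q))$ differs from $\delta(p,q)$ by at most $2R<L^*/8$. So $D\in[3L^*/8,17L^*/8]$. Lemma 5 gives an entry $w\in[D,3D]$ of $W$, and $3w\in[L^*,20L^*]$ is an entry of $a$.

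In particular, $\mathcal A$ succeeds at the last entry. Binary search ends with a successful entry $U$ that is either first in the array or immediately follows a failed entry. In both cases all earlier entries are below $L^*$. Hence $U\le20L^*$, and Lemma 6 applies.

The two searches make $\log m+O(1)$ and $\log(1/\epsilon)+O(1)$ calls. Since $b=O(\log m)$, evaluating the visited entries takes time $O(d\log^4m)=O(dn)$. The remaining time is that of Lemmas 3 and 5.

For the explicit list, evaluate all of $a$. Output $x(1+\epsilon)^{-i}$ for every entry $x$ and every $0\le i\le\lceil\log_{1+\epsilon}20\rceil$. This construction never consults the constraint. ∎

### A.3 MISSING PROOFS FOR PARTITION CONSTRAINTS

**Proof of Theorem 2.** Compute $Q$, $\pi$ and $R$ by Lemma 3. For $t\ge0$, cut all gaps of $Q$ larger than $t$, and let $\Pi_t$ consist of the preimages of the runs under $\pi$. These partitions become coarser as $t$ grows, so admissibility is monotone. The one-part partition is admissible. Binary search finds the least $t^*\in\{0,g_1,\dots,g_h\}$ with $\Pi_{t^*}$ admissible, using $O(\log m)$ tests and time $O(n\log m)$.

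Every part of $\Pi_{t^*}$ has diameter at most $U=2R+m\Lambda t^*$. Take a feasible clustering inside these parts and center each cluster at one of its points. This shows $L^*\le U$.

Conversely, two points of an optimal cluster have images at distance at most $2L^*+2R$. By (2), no gap between the images exceeds this value. So $\Pi_{2L^*+2R}$ is admissible, and $t^*\le2L^*+2R$. Therefore $U\le GL^*$ with $G=2K+m\Lambda(2+2K)=m^{O(1)}$. Call $\mathcal A(U)$, which succeeds, and apply Lemma 6. ∎

### A.4 MISSING PROOFS FOR $k$-CENTER WITH OUTLIERS

**Proof of Lemma 7.** For $r=0$, sort the points and test the $k$ most frequent locations. Assume from now on that $r>0$.

Put $\ell=\lceil10\log n\rceil\le16\ln n$ and $c=C_0/\sigma^2$. Choose the absolute constant $C_0$ so that $c\ge3$ and $16(8\ln c+3)/c\le\sigma/4$. A *hash of width $w$* is the map
$$\phi(p)=\Big(\big\lfloor(\langle\zeta_i,p\rangle+s_i)/w\big\rfloor\Big)_{i=1}^{\ell},$$
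with independent standard Gaussian vectors $\zeta_i$ and shifts $s_i$ uniform in $[0,w)$. Averaging over the shift gives
$$\mathbb E|\phi_i(p)-\phi_i(q)|=\mathbb E|\langle\zeta_i,p-q\rangle|/w\le\delta(p,q)/w.\tag{3}$$
If $\delta(p,q)>2w$, each coordinate agrees with probability at most $1/2$, so the pair collides with probability at most $n^{-10}$. We use $O(n)$ hashes in total. Except with probability $O(n^{-7})$, every bucket therefore has diameter at most twice its width.

The cost bounds below hold for every $r$. Statements about inliers and optimal clusters assume $r\ge L^*$.

*Step 1: compression.* According to which term attains $\kappa$, set
$$(k_0,z_0,\xi)=(k+z,\,0,\,1/3)\quad\text{or}\quad(k,\,z,\,\min\{1,\nu-1\}/3).$$
In the first case, call every point an inlier. In the second, the inliers are the points served by an optimal solution. In both cases, $k_0$ balls of radius $r$ cover the inliers, and there are at most $z_0$ other points. Also $k_0/\xi=3\kappa$ and $3\xi z_0\le(\nu-1)z$.

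Let $B=k_0\lceil n^{\sigma/4}\rceil$. In each round, hash the remaining points with a fresh hash of width $cr$. Remove the $B+\lceil B/\xi\rceil$ fullest buckets, or all buckets if there are fewer. Represent each removed bucket by one of its points, weighted by the bucket size.

Call an inlier $p$ with ball center $o$ *typical* if $\|\phi(p)-\phi(o)\|_1\le8\ell/c$. By (3) and Markov's inequality, this has probability at least $7/8$. The number of integer vectors with norm at most $8\ell/c$ is at most
$$c^{8\ell/c}\sum_{v\in\mathbb Z^\ell}c^{-\|v\|_1}=c^{8\ell/c}\Big(\frac{c+1}{c-1}\Big)^{\ell}\le e^{\ell(8\ln c+3)/c}\le n^{\sigma/4}.$$
So the typical inliers occupy at most $B$ buckets.

Suppose $I$ inliers remain before a round, and $J$ of them are atypical. Call the round *good* if $J\le I/4$. Given the past, a round is good with probability at least $1/2$.

If some bucket survives, let $\mu$ be the size of the smallest removed bucket. At least $B/\xi$ removed buckets contain no typical inlier, so $\mu B/\xi\le z_0+J$. At most $B\mu$ typical inliers survive. After a good round, the number of inliers is thus at most
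$$J+\xi(z_0+J)\le I/2+\xi z_0.$$
Other rounds do not increase it.

By a Chernoff bound, $O(\log n)$ rounds include $\lceil\log(3n)\rceil$ good ones with probability $1-O(n^{-2})$. Then $I\le2\xi z_0+1/3$. Since $I$ is an integer, either $I=0$ or $I\le2\xi z_0+I/3$. Both cases give $I\le3\xi z_0$. Discard all surviving points.

Let $Y$ be the set of representatives, so $|Y|=O(\kappa n^{\sigma/4}\log n)$. Every removed point is within $2cr$ of its representative. Let $Y_j$ consist of the representatives of points in the $j$th optimal cluster. Then
$$\operatorname{diam}(Y_j)\le2r+4cr\le5cr,\qquad \mathrm{wt}\Big(\bigcup_jY_j\Big)\ge n-z-3\xi z_0\ge n-\nu z.\tag{4}$$

*Step 2: a sparse graph.* Hash $Y$ independently $O(n^{\sigma/4}\log n)$ times with width $5c^2r$, and connect each bucket by a star. Edges have length at most $10c^2r$. By (3), two points within distance $5cr$ collide in one hash with probability at least $(1-1/c)^\ell\ge e^{-2\ell/c}\ge n^{-\sigma/4}$. With probability $1-O(n^{-2})$, any two points of the same $Y_j$ are therefore at most two hops apart.

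*Step 3: a sparse cover.* Give each $v\in Y$ an independent exponential variable $X_v$ of rate $\lambda=\sigma\ln n/16$. Assign each $y\in Y$ to the vertex $v$ that maximizes $X_v-\mathrm{hop}(v,y)$. One shortest-path computation finds this partition.

Fix $y$. For every real $x$ we have $\Pr[X_v>x+4]\ge e^{-4\lambda}\Pr[X_v>x]$. Condition on the other variables and sum over $v$. It follows that the winner at $y$ leads by more than 4 with probability at least $e^{-4\lambda}=n^{-\sigma/4}$. In that event, all vertices within two hops of $y$ have the same winner.

Let $\mathcal S$ collect the parts of $O(n^{\sigma/4}\log n)$ independent partitions. With probability $1-O(n^{-2})$, each $Y_j$ lies in some $O_j\in\mathcal S$, and all the variables are at most $10\ln n/\lambda=160/\sigma$. The winner $v$ at $y$ satisfies $\mathrm{hop}(v,y)\le X_v$. So every set in $\mathcal S$ has Euclidean diameter at most $D=3200c^2r/\sigma$.

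*Step 4: greedy selection.* For $i=1,\dots,k$, choose a set of $\mathcal S$ with the largest uncovered weight, and let $E_i$ be its uncovered part. If $E_i$ is nonempty, open a center in it and mark as covered all members of all sets that meet $E_i$. These members are within $2D$ of the center.

Return the centers if the covered weight is at least $n-\nu z$, and fail otherwise. The original points with covered representatives are served within distance $2D+2cr=O(\sigma^{-5})r$.

By (4), it remains to show that the covered weight is at least $\mathrm{wt}(O)$, where $O=\bigcup_jO_j$. Match the steps to the indices $j$, in order of the steps. If $E_i$ meets some unmatched $O_j$, match $i$ to that $j$; this set becomes fully covered. Otherwise call $i$ *free* and match it to any unmatched $j$. For a free step, let $N_i$ be the part of its $O_j$ that is uncovered before the step. The greedy rule gives $\mathrm{wt}(N_i)\le\mathrm{wt}(E_i)$.

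Put $N=\bigcup_{i\text{ free}}N_i$. All of $O\setminus N$ is covered. Now let $i$ be free and $y\in E_i\cap O_j$. Then $j$ was matched at an earlier step $i'$. Since $y$ is still uncovered before step $i$, the step $i'$ was free and $y\in N_{i'}$. So the sets $E_i$ of free steps are disjoint from $O\setminus N$. They are also pairwise disjoint and covered. The covered weight is thus at least
$$\mathrm{wt}(O\setminus N)+\sum_{i\text{ free}}\mathrm{wt}(E_i)\ge\mathrm{wt}(O).$$

*Running time.* Buckets are formed by sorting. Step 1 takes time $\tilde O(nd)$, Step 2 takes $\tilde O(d|Y|n^{\sigma/4})$, and Step 3 takes $\tilde O(|Y|n^{\sigma/2})$. In Step 4, each point is covered once. Each set is expanded at most once, because afterwards it has no uncovered member. With incidence lists and a heap, this step takes time $\tilde O(\sum_{S\in\mathcal S}|S|)=\tilde O(|Y|n^{\sigma/4})$. The total is $\tilde O(nd+d\kappa n^\sigma)$. ∎

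**Proof of Theorem 3.** Let $G_0=O(\sigma^{-5})$ be the ratio in Lemma 7. Apply Theorem 1 to that algorithm with $\epsilon=1$. It makes $O(\log n)$ calls, which are all correct with probability $1-O(1/n)$. We obtain $r\le2L^*$ and an acceptable solution of cost at most $U=G_0r\le2G_0L^*$. Since $\rho\ge1$, Lemma 6 applies to $\mathcal A$ with $G=2G_0$. Finally, $\log\log G\le\log\log(1/\sigma)+O(1)$. ∎

### A.5 MISSING PROOFS FOR THE LOWER BOUNDS

**Proof of Theorem 4(a).** Let $P=\{0,2,4,\dots,2^{m-1}\}$ consist of the origin and $m-1$ powers of two. For $\lambda\in[1,2^{m-1}]$, require that the origin be served by a center in $[\lambda,\infty)$. The other points can each be given their own center or be discarded. So $L^*=\lambda$, and the instance is anchored.

The range contains $N=\Omega(m/\epsilon)$ powers $\lambda$ of $1+2\epsilon$. Their intervals $[\lambda,(1+\epsilon)\lambda]$ are disjoint, which proves the list bound.

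Let $\mathcal A(r)$ fail if $r<\lambda$. Otherwise let it serve the origin from the point $r$ and treat the other points in a fixed way at cost zero. Its answer reveals only whether $r\ge\lambda$. With its random choices fixed, a reduction making at most $q$ calls has at most $2^q$ possible outputs. Each output is correct for at most one of the $N$ values. Averaging gives $2^q\ge2N/3$. ∎

**Proof of Theorem 4(b).** Place $k+k^3$ points at each of the locations $1,\dots,k$. Define widths $w_1=\lceil\sqrt k\rceil$ and $w_{i+1}=\lfloor(1+\epsilon)w_i\rfloor+1$, for as long as they remain below $k$. Since $\epsilon w_i\ge1$, we have $w_{i+1}\le(1+2\epsilon)w_i$. So the number $N$ of widths is $\Omega(\log k/\epsilon)$, and $N\le k$.

For each $i$, independently build a clustering $\mathcal P_i$ with labels $1,\dots,k-w_i$. Label $l$ is available at locations $l,\dots,l+w_i$. At each location, the first $k$ points use every available label in a fixed way. Each other point picks an available label uniformly and independently. With its best centers, $\mathcal P_i$ has cost exactly $w_i/2$.

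Constraint $j$ allows exactly the clusterings $\mathcal P_i$ with $i\ge j$, so $L^*=w_j/2$. Let $\mathcal A(r)$ return the allowed clustering of largest index with cost at most $r$, and fail if there is none.

Fix a partition $\Pi$ with at least two parts. Color one part red and the rest blue. If $\mathcal P_i$ refines $\Pi$, its labels inherit a nonconstant coloring. In any such coloring, some labels $l$ and $l+1$ differ, and both are available at location $l+1$. Each of the $k^3$ random points there picks a label of the wrong color with probability at least $1/k$. A union bound over the colorings gives
$$\Pr[\mathcal P_i\text{ refines }\Pi]\le2^ke^{-k^2}.$$

Simulate the tests by answering yes exactly when $\Pi$ has one part or is refined by a clustering that $\mathcal A$ has already returned. Every yes answer is correct. Given the simulated history, each clustering not yet returned has its original distribution. So some simulated answer is wrong with probability at most $2^k\cdot k\cdot2^ke^{-k^2}\le1/6$. For every $j$, the simulated reduction therefore succeeds with probability at least $1/2$.

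Fix the clusterings and the reduction's random choices. The simulated run is then determined by which of its at most $q$ calls succeed. Each output is correct for at most one $j$, because $w_{j+1}>(1+\epsilon)w_j$. Hence $2^q\ge N/2$. ∎

## B EXTENSIONS TO METRIC SPACES AND DETERMINISTIC ALGORITHMS

**Theorem 5.** *The approximation guarantee and call count of Theorem 1 can be achieved deterministically, with additional time $O(nm+m^2\log m)$ in any metric with constant-time distance queries, or $O(nd\log^2(nd))$ in $\mathbb R^d$.*

*Proof.* In a metric, let $Q$ be the first $m$ points of farthest-first traversal, and map every point to its nearest point of $Q$. Then $R\le\theta(P)\le2L^*$. Obtain $W$ from Lemma 4, and run steps 2–4 of Algorithm 1 with $K=2$.

In $\mathbb R^d$, use the same method if $m\le\log(nd)$. Otherwise use recursive gap splitting, as in the tree constructions of Har-Peled (2011). Merge duplicates. Split the current set along its widest coordinate, of width $\omega$, at an empty interval of length at least $\omega/n$. Label the split $\omega/n$ and recurse.

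To implement this, keep $d$ sorted linked lists and scan the chosen one from both ends. Then remove and re-sort the smaller side. A split with smaller side $s$ costs $O(sd\log n)$, so the total is $O(nd\log^2n)$.

Order the leaves from left to right and use the split labels as gaps. Labels do not increase down the tree. So the largest gap $g$ between two points is the label of the split that separates them, and their distance lies in $[g,n\sqrt d\,g]$.

Cut the $m$ largest gaps and keep one point per run, with the cut gaps as the new gaps. This is a chain with $\Lambda=n\sqrt d$. The argument in Step 2 of Lemma 3 gives $R\le n\sqrt d\,\theta(P)$, so we may take $K=2n\sqrt d$. Now $b$ and $\log K$ are $O(\log(nd))=O(m)$. The array in Algorithm 1 therefore still has length $O(m)$, and Lemma 5 evaluates it within the stated time. ∎
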